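# A Deterministic First-Order Method for Convex Optimization with Many Constraints under an Error Bound Condition with Unknown Growth Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** We study non-smooth convex programs with $m$ inequality constraints under an error bound whose growth rate $G$ and exponent $d$ are unknown. Let $M$ bound the subgradients and put $\kappa=MG^{1/d}/\epsilon^{1-1/d}$. Given a strictly feasible point, the level-set method of Lin, Ma, Nadarajah and Soheili reaches accuracy $\epsilon$ with $O(m\kappa^2\ln^3(1/\epsilon))$ evaluations of individual functions. We give a deterministic method that needs $O(\kappa^2+m\kappa\ln^2(2m))$ evaluations for each fixed $d>1$, and one further factor $\ln(1/\epsilon)$ for $d=1$. It needs no strictly feasible point, knows none of $M$, $G$ and $d$, and projects only onto the simple domain. We also prove that every deterministic method needs $\Omega(\kappa^2+m\kappa)$ evaluations, with the same further factor for $d=1$.

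**Keywords** first-order method · level-set method · many constraints · error bound condition · oracle complexity

**Mathematics Subject Classification (2020)** 90C25 · 90C60

## 1 Introduction

This paper studies the convex program
$$f^*:=\min_{x\in X}\Big\{f(x):=f_0(x)\ \text{ s.t. }\ g(x):=\max_{1\le i\le m}f_i(x)\le 0\Big\}.\tag{1}$$
Here $m\ge1$, each $f_i:\mathbb R^n\to\mathbb R$ is convex, and $X$ is a closed convex set with an inexpensive projection. An *$\epsilon$-solution* is a point $x\in X$ with $f(x)-f^*\le\epsilon$ and $g(x)\le\epsilon$. The solution set $X^*$ is assumed to obey the error bound
$$\operatorname{dist}(x,X^*)^d\le G\max\{f(x)-f^*,\,g(x)\},\qquad x\in X,\tag{2}$$
for unknown $G>0$ and $d\ge1$.

We measure cost in *calls*. One call returns the value and a subgradient of one function $f_i$ at one point, and it is charged even if only the value is used. With $M$ a bound on the subgradients, define
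$$\kappa:=\frac{MG^{1/d}}{\epsilon^{1-1/d}}.$$

The first main theorem of Lin, Ma, Nadarajah and Soheili [11, Theorem 2] gives an $\epsilon$-solution after
$$O\big(m\,\kappa^2\ln^3(1/\epsilon)\big)\tag{3}$$
calls, without knowledge of $M$, $G$ or $d$. Their method takes as input a lower bound on $f^*$ and a point $\hat x\in X$ with $g(\hat x)<0$. The constant in (3) is unbounded as $g(\hat x)\to0$.

The factor $m$ appears because every subgradient step inspects every constraint. To our knowledge, the product $m\kappa^2$ occurs in all previous dimension-free deterministic guarantees for this class, even when the parameters are known. We show that it can be avoided.

Our method visits the functions one at a time and keeps a separate point for each. The points are coupled through a sparse graph, which makes their averages agree after about $\kappa\ln(2m)$ passes. A visit may take many subgradient steps, but one potential function pays for all these steps, and its initial value does not depend on $m$.

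The contributions are the following.

- We improve (3) to
$$O\Big(\Gamma\,\big(\kappa^2+m\kappa\ln^2(2m)\big)\Big),\qquad \Gamma=\min\Big\{\Big\lceil\log_2\frac{\Delta}{\epsilon}\Big\rceil,\Big(\frac d{d-1}\Big)^2\Big\},\tag{4}$$
where $\Delta$ is a computable bound on the initial error and the hidden constant is absolute (Theorem 2). For $d>1$, the leading term as $\epsilon\to0$ contains neither $m$ nor a logarithm.
- Like the method of [11], ours is deterministic, is not given $M$, $G$, $d$ or $f^*$, and accesses $X$ only through projections. It requires no constraint qualification.
- We prove that (4) is optimal among deterministic methods for every fixed $d\ge1$, apart from the factor $\ln^2(2m)$ in its second term (Theorem 3). It is therefore optimal up to a constant when $m\ln^2(2m)\le\kappa$.

These results concern the non-smooth case. We make no claim to improve the best bounds for smooth problems.

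## 2 Related Work

We first compare complexity bounds and then list the sources of our techniques.

### 2.1 Optimization under Error Bound Conditions

Without functional constraints, restart schemes adapt to unknown growth at a logarithmic cost [17, 18]. Wu and Grimmer [22] remove this cost in the sublinear regimes. Jiang, Tang and Zhang [9] obtain optimal rates under unknown growth and smoothness. Wang [20] proves lower bounds for minimizing one Lipschitz function under an error bound.

For problem (1), the closest works are [11] and its journal version [12]. When $f^*$ is known, the restarted Polyak minorant method of Deng, Lan and Lin [6] attains the optimal number of iterations under Hölderian growth. Lin and Zhang [13] treat piecewise smooth problems with quadratic growth, without knowing the growth modulus or the exact penalty coefficient. Each iteration of these methods evaluates $g$, which costs $m$ calls. The same holds for switching subgradient methods [3].

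### 2.2 Optimization with Many Functions

Consider minimizing the maximum of $m$ Lipschitz functions, with $M$ and a distance bound $R$ known, and put $K=MR/\epsilon$. Carmon, Jambulapati, Jin and Sidford [5] used randomization to improve on the classical $O(mK^2)$ calls. Asi et al. [1] then obtained $\tilde O(K^2+mK^{2/3})$. See [8] for a recent sampling method.

These randomized bounds are smaller than ours when $m$ is much larger than $K$. Theorem 3 shows that no deterministic method can match them there. When $m\ln^2(2m)\le K$, our Theorem 1 gives $O(K^2)$ calls with no randomization and no hidden logarithms.

### 2.3 Techniques Taken from Earlier Work

Algorithm 1 is the null-step loop of a proximal bundle method with aggregation, or equivalently a dual conditional gradient method. Its analysis is standard [2, 7].

The edge update in Section 4 is Peaceman–Rachford splitting [14] on a graph, as in [19]. Sequential splittings on rings and general graphs appear in [15, 4]. Communication sliding [10] separates $O(1/\epsilon)$ coupling rounds from $O(1/\epsilon^2)$ subgradient steps, but there every function receives that many steps. The dyadic path in Lemma 4 is the classical Rademacher–Menshov device, and our restarts follow the ideas of [17, 18, 22].

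The lower bound combines Nesterov's geometric chain [16] with the phase adversary of Woodworth and Srebro [21]. Its $\kappa^2$ term is of a known type [20], and we prove it for completeness.

The new ingredients are the cost bound of Lemma 2, the weighted graph and potential of Lemma 3, and the level update of Algorithm 3.

## 3 Preliminaries

This section states the assumptions and builds two subroutines, each acting on a single function. The norm is Euclidean, and $\operatorname{Proj}_X$ is the projection onto $X$.

### 3.1 Assumptions

Put $P(x;r):=\max\{f(x)-r,\,g(x)\}$. A point $x\in X$ is an $\epsilon$-solution exactly when $P(x;f^*)\le\epsilon$.

**Assumption 1** The set $X^*$ is nonempty and (2) holds.

**Assumption 2** For $i=0,\dots,m$, all subgradients of $f_i$ at points of $X$ have norm at most $M$.

These are the assumptions of [11, Theorem 2] with strict feasibility removed. Assumption 2 makes each $f_i$ $M$-Lipschitz on $X$. We write $f_i'(x)$ for the subgradient returned by a call. Until Section 5, $M$ is treated as known.

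### 3.2 Two Subroutines

Fix a tolerance $\delta>0$. Let $\phi$ be the maximum of one function $f_i$ and a constant. One call at $y\in X$ gives a linearization $\ell_y\le\phi$ with $\ell_y(y)=\phi(y)$ and $\|\nabla\ell_y\|\le M$.

> **Algorithm 1:** $\operatorname{Prox}(\phi,z,\lambda)$
> 1. Let $\ell$ be the linearization of $\phi$ at $\operatorname{Proj}_X(z)$.
> 2. Set $y\leftarrow\operatorname{Proj}_X(z-\lambda\nabla\ell)$ and $\gamma\leftarrow\phi(y)-\ell(y)$. If $\gamma\le\delta$, return $y$.
> 3. Set $\theta\leftarrow\gamma/(4\lambda M^2)$ and $\ell\leftarrow(1-\theta)\ell+\theta\ell_y$. Go to Line 2.

**Lemma 1** *For any $z\in\mathbb R^n$ and $\lambda>0$, Algorithm 1 makes at most $3+16\lambda M^2/\delta$ calls. Its output $y\in X$ satisfies $\|y-\operatorname{Proj}_X(z)\|\le\lambda M$ and*
$$\langle z-y,\,y-x\rangle\ge\lambda\big(\phi(y)-\phi(x)-\delta\big),\qquad x\in X.\tag{5}$$

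The proof is in the Appendix. The second subroutine takes the place of a projection onto one constraint.

> **Algorithm 2:** $\operatorname{Cut}(i,z)$
> 1. Set $\phi\leftarrow\max\{f_i,0\}$. If $\phi(\operatorname{Proj}_X(z))\le5\delta$, return $\operatorname{Proj}_X(z)$.
> 2. For $l=0,1,\dots$, compute $p_l\leftarrow\operatorname{Prox}(\phi,z,\lambda_l)$ with $\lambda_l=2^l\delta/M^2$. Stop at the first $l$ with $\phi(p_l)\le4\delta$.
> 3. Return $(1-\theta)p_{l-1}+\theta p_l$, where $(1-\theta)\phi(p_{l-1})+\theta\phi(p_l)=4\delta$.

**Lemma 2** *Suppose $x^\circ\in X$ and $f_i(x^\circ)\le0$. Algorithm 2 returns $y\in X$ with*
$$f_i(y)\le5\delta\qquad\text{and}\qquad\sigma:=\langle z-y,\,y-x^\circ\rangle\ge0.$$
*It makes at most $1+38M^2\sigma/\delta^2$ calls.*

*Proof* If the algorithm returns in Line 1, it makes one call, and $\sigma\ge0$ is the projection inequality.

Otherwise, let $s(p):=\langle z-p,p-x^\circ\rangle$. This function is concave and at most $\|z-x^\circ\|^2/4$. Since $\phi(x^\circ)=0$, inequality (5) gives
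$$s(p_l)\ge\lambda_l(\phi(p_l)-\delta).$$
The right side exceeds $3\delta\lambda_l$ as long as the loop continues, so the loop stops. It does not stop at $l=0$, because $\|p_0-\operatorname{Proj}_X(z)\|\le\delta/M$ implies $\phi(p_0)>4\delta$.

Line 3 is therefore well defined with $\theta\in(0,1]$, and convexity gives $f_i(y)\le4\delta$. By concavity of $s$, and because $\phi\ge0$,
$$\begin{aligned}\sigma&\ge(1-\theta)\lambda_{l-1}(\phi(p_{l-1})-\delta)+\theta\lambda_l(\phi(p_l)-\delta)\\&\ge4\delta\lambda_{l-1}-\delta\lambda_l=2^l\delta^2/M^2.\end{aligned}$$
By Lemma 1, the number of calls is at most $1+\sum_{k=0}^l(3+16\cdot2^k)\le1+38\cdot2^l$. ∎

## 4 A Sweeping Level-Set Method

By Lemma 2, a visit to a constraint costs one call plus an amount proportional to $\sigma$. We now couple the visits so that the sum of all the $\sigma$'s is bounded independently of $m$.

Let $h:=\lceil\log_2(m+1)\rceil$, so that $m<2^h\le2m$. Form a graph on the nodes $0,1,\dots,2^h$, with edge weights $c_e$, as follows.

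- For $0\le l<h$ and $0\le a<2^{h-l}$, an *ordinary edge of level $l$* joins $a2^l$ and $(a+1)2^l$. Its weight is $1+1/h$ if $l=0$, and $1/h$ otherwise.
- One *closing edge* of weight $2$ joins $0$ and $2^h$.

There are fewer than $4m$ edges. The weighted degrees $w_i:=\sum_{e\ni i}c_e$ satisfy $w_i\ge2$ and $w_0=4$.

Each edge stores a vector $u_e\in\mathbb R^n$. A *visit* to node $i$ computes a point $y_i\in X$ from
$$z=\frac1{w_i}\sum_{e\ni i}c_eu_e$$
and then replaces $u_e$ by $2y_i-u_e$ on every edge at $i$. A *pass* visits $0,1,\dots,2^h$ in this order.

Initially every $u_e$ equals a point $x\in X$. For the analysis, fix $x^\circ\in X$ and attach a *reference vector* $u_e^\circ$ to each edge. It starts at $x$ on ordinary edges and at $2x^\circ-x$ on the closing edge. Whenever an endpoint of $e$ is visited, $u_e^\circ$ is replaced by $2x^\circ-u_e^\circ$. Define the potential
$$E:=\sum_ec_e\|u_e-u_e^\circ\|^2.$$

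**Lemma 3** *Initially $E=8\|x-x^\circ\|^2$. A visit to node $i$ subtracts $4w_i\langle z-y_i,\,y_i-x^\circ\rangle$ from $E$.*

*Proof* Initially only the closing edge contributes, and it contributes $2\|2x-2x^\circ\|^2$.

A pass reflects each reference vector twice, so every pass starts with the initial reference vectors. We claim that, just before a visit to $i$,
$$\frac1{w_i}\sum_{e\ni i}c_eu_e^\circ=x^\circ.\tag{6}$$
For $0<i<2^h$, the edges at $i$ come in pairs of equal level and weight. In each pair, the edge to the smaller node has been reflected once and holds $2x^\circ-x$, while the other holds $x$.

At node $0$, the ordinary edges have total weight $2$ and hold $x$, while the closing edge has weight $2$ and holds $2x^\circ-x$. At node $2^h$ these two values are exchanged. This proves (6).

The visit replaces $u_e-u_e^\circ$ by $2(y_i-x^\circ)-(u_e-u_e^\circ)$ on the edges at $i$. Expanding the squares and using (6), the change in $E$ is
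$$4w_i\|y_i-x^\circ\|^2-4w_i\langle y_i-x^\circ,z-x^\circ\rangle=-4w_i\langle z-y_i,y_i-x^\circ\rangle.\qquad∎$$

The simpler choice $u_e^\circ\equiv x^\circ$ would give an initial potential of order $m\|x-x^\circ\|^2$. Our choice removes this factor $m$. The edges of higher level serve a different purpose: they keep all nodes close to node $0$.

**Lemma 4** *Consider $T$ consecutive passes, with potential $E$ before them and $E'$ after them. Let $\bar y_i$ be the average of the $T$ points computed at node $i$. Then*
$$\|\bar y_i-\bar y_0\|\le\frac h{2T}\big(\sqrt E+\sqrt{E'}\big),\qquad1\le i\le m.$$

*Proof* For an edge $e=(a,b)$ with $a<b$, one pass adds $2(y_b-y_a)$ to $u_e$ and restores $u_e^\circ$. The triangle inequality in the weighted norm gives
$$2T\Big(\sum_{e=(a,b)}c_e\|\bar y_b-\bar y_a\|^2\Big)^{1/2}\le\sqrt E+\sqrt{E'}.$$
Repeatedly clearing the lowest nonzero binary digit of $i$ traces a path from $i$ to $0$. It has at most $h$ edges, each of weight at least $1/h$. Hence $\sum1/c_e\le h^2$ along the path, and the Cauchy–Schwarz inequality completes the proof. ∎

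It remains to handle the objective without knowing $f^*$. Node $0$ takes proximal steps on $\max\{f,r_k\}$, where $r_k$ is a level parameter. By (5), the potential may grow when node $0$ finds a value below $f^*$. Truncating at $r_k$ limits this growth.

Below, to *record* a point means to call all $m+1$ functions there and store the result.

> **Algorithm 3:** $\operatorname{Sweep}(x,\epsilon,M,K)$, with $x\in X$ and $K\in\{1,2,4,\dots\}$
> 1. Set $\delta\leftarrow\epsilon/10$, $R\leftarrow K\delta/M$, $T\leftarrow hK$, $r_0\leftarrow f(x)-MR$, and $u_e\leftarrow x$ for all $e$.
> 2. For rounds $k=0,1,\dots,\log_2K$, carry out Lines 3–6. The vectors $u_e$ are kept between rounds.
> 3. Set $D_k\leftarrow2MR/2^k$ and $\phi_k\leftarrow\max\{f,r_k\}$.
> 4. Make $T$ passes, using
> $$y_i=\begin{cases}\operatorname{Prox}\big(\phi_k,z,R^2/(D_kT)\big),&i=0,\\ \operatorname{Cut}(i,z),&1\le i\le m,\\ \operatorname{Proj}_X(z),&i>m.\end{cases}$$
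> 5. Let $\bar y_0$ and $v_k$ be the averages of $y_0$ and $\phi_k(y_0)$ over these passes. Record $\bar y_0$.
> 6. Set $r_{k+1}\leftarrow v_k-\delta-D_k/2$.

For real $K\ge1$, define
$$W(K):=168K^2+7mhK\log_2(2K).$$

**Theorem 1** *Suppose Assumption 2 holds. Let $x^\circ\in X$ satisfy $g(x^\circ)\le0$ and $\|x-x^\circ\|\le K\epsilon/(10M)$. Within its first $W(K)$ calls, Algorithm 3 records a point $\bar x\in X$ with $f(\bar x)\le f(x^\circ)+\epsilon$ and $g(\bar x)\le\epsilon$.*

*Proof* Write $f^\circ=f(x^\circ)$. Let $E_k$ be the potential at the start of round $k$. Let $\Sigma_k$ be the sum of $\langle z-y_i,y_i-x^\circ\rangle$ over all visits to nodes $i\ge1$ before round $k$. Each term of this sum is nonnegative, by Lemma 2 or the projection inequality.

**Step 1: Find a round with a small objective value.** Consider the conditions
$$r_k\le f^\circ\le r_k+D_k,\qquad E_k+8\Sigma_k\le8R^2.\tag{7}$$
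They hold for $k=0$, by $|f(x)-f^\circ|\le MR$ and Lemma 3.

Suppose they hold for some $k$. Then $\phi_k(x^\circ)=f^\circ$. Sum Lemma 3 over round $k$, using (5) and $w_0=4$ at node $0$, and $w_i\ge2$ at the other nodes. This gives
$$E_{k+1}+8\Sigma_{k+1}\le8R^2-\frac{16R^2}{D_k}\,(v_k-\delta-f^\circ).\tag{8}$$
The left side is nonnegative. Hence $v_k-\delta-f^\circ\le D_k/2$, which says that $r_{k+1}\le f^\circ$.

Suppose in addition that $v_k>f^\circ+2\delta$. Then $D_k>2\delta$, so round $k$ is not the last one, for which $D_k=2\delta$. Also $f^\circ<v_k-\delta=r_{k+1}+D_{k+1}$, and the right side of (8) is at most $8R^2$. Thus (7) holds for $k+1$.

Consequently there is a first round $k$ with $v_k\le f^\circ+2\delta$, and (7) holds at its start. Fix this $k$.

**Step 2: Bound the errors of the recorded point.** We have $v_k\ge r_k\ge f^\circ-D_k$ and $\delta\le D_k/2$. So (8) yields
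$$E_{k+1}+8\Sigma_{k+1}\le32R^2.\tag{9}$$
By Lemma 4, the averages in round $k$ satisfy
$$\|\bar y_i-\bar y_0\|\le\frac{(\sqrt8+\sqrt{32})R}{2K}\le\frac{5\delta}M,\qquad 1\le i\le m.$$
Lemma 2 and convexity give $f_i(\bar y_i)\le5\delta$. Therefore $f_i(\bar y_0)\le10\delta=\epsilon$. Convexity also gives $f(\bar y_0)\le v_k\le f^\circ+2\delta$.

**Step 3: Count the calls through round $k$.** By Lemma 2 and (9), the constraint nodes use at most
$$(k+1)mT+\frac{38M^2}{\delta^2}\cdot4R^2=(k+1)mT+152K^2$$
calls. By Lemma 1, node $0$ uses at most
$$\sum_{j=0}^k\Big(3T+16K^2\frac\delta{D_j}\Big)\le3(k+1)T+16K^2,$$
since the $D_j$ halve from round to round and are at least $2\delta$. Initialization and recording use $1+(k+1)(m+1)$ calls. As $k+1\le\log_2(2K)$ and $T=hK$, the total is at most $W(K)$. ∎

**Remark 1** A pass updates each edge twice and makes at least $m$ calls. On average, Algorithm 3 therefore spends $O(n)$ arithmetic operations and $O(1)$ projections per call. It stores $O(m)$ vectors, and its visits are sequential.

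## 5 Unknown Growth Parameters

We now restart Algorithm 3 to exploit (2) and to dispense with the input $M$. Given $x_{\rm ini}\in X$ and $r_{\rm ini}<f^*$, put
$$\Delta:=P(x_{\rm ini};r_{\rm ini}),\qquad J:=\max\{1,\lceil\log_2(\Delta/\epsilon)\rceil\},\qquad\epsilon_j:=2^j\epsilon.$$

For $0\le j\le J$, the *incumbent* $x_j$ is a point of least objective value among the recorded points with $g\le\epsilon_j$. If there is none, $x_j=x_{\rm ini}$. Once an $\epsilon_j$-solution has been recorded, $x_j$ is an $\epsilon_j$-solution at all later times. The method thus does not have to recognize the successful round in Theorem 1.

> **Algorithm 4:** Restarted sweeping method, with input $x_{\rm ini}$, $r_{\rm ini}$, $\epsilon$
> 1. Record $x_{\rm ini}$ and set $\hat M\leftarrow2\max_{0\le i\le m}\|f_i'(x_{\rm ini})\|$. If $\hat M=0$, return $x_{\rm ini}$.
> 2. For $B=1,2,4,\dots$, and within each $B$ for $j=J-1,\dots,0$, carry out Lines 3–4.
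> 3. Let $K$ be the largest element of $\{1,2,4,\dots\}$ with $W(K)\le B/\min\{J,(j+1)^2\}$. If there is none, skip this $j$.
> 4. Run $\operatorname{Sweep}(x_{j+1},\epsilon_j,\hat M,K)$, allowing it at most $W(K)$ calls.
>
> *Interruption.* If a call returns a subgradient of norm greater than $\hat M$, set $\hat M$ to twice that norm and restart Line 2 with $B=1$. The incumbents are kept.
>
> *Output.* The current incumbent $x_0$.

The following is our main result.

**Theorem 2** *Suppose Assumptions 1 and 2 hold and $x_{\rm ini}$ is not an $\epsilon$-solution. Let $\Gamma=\min\{J,(d/(d-1))^2\}$, with $\Gamma=J$ when $d=1$. After at most*
$$m+1+72\,\Gamma\,W(80\kappa)=O\Big(\Gamma\Big[\frac{M^2G^{2/d}}{\epsilon^{2-2/d}}+m\ln^2(2m)\,\frac{MG^{1/d}}{\epsilon^{1-1/d}}\Big]\Big)$$
*calls, the output of Algorithm 4 is an $\epsilon$-solution, and it remains one. The hidden constant is absolute.*

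*Proof* Call a period with constant $\hat M$ an *epoch*, and the loop over $j$ for one value of $B$ a *cycle*. A cycle makes at most
$$B\sum_{j=0}^{J-1}\Big(\frac1J+\frac1{(j+1)^2}\Big)\le3B$$
calls. Fix an epoch and put
$$a=1-1/d,\qquad\hat\kappa=\hat MG^{1/d}\epsilon^{-a},\qquad\hat\kappa_j=2^{-aj}\hat\kappa,\qquad P_0=P(x_{\rm ini};f^*).$$
Then $\epsilon<P_0\le\Delta\le\epsilon_J$.

**Step 1: Identify a sufficient budget.** The subgradient inequality at $x_{\rm ini}$ and (2) give
$$P_0\le\max_i\|f_i'(x_{\rm ini})\|\operatorname{dist}(x_{\rm ini},X^*)\le\min\{M,\hat M\}\,(GP_0)^{1/d}.$$
Hence $\hat M>0$ and $\kappa\ge1$, and $\hat\kappa_j\ge1$ whenever $\epsilon_j<P_0$.

Let $B^*$ be the first power of two that is at least $3\Gamma W(40\hat\kappa)$. Since $t^22^{-t}\le3/2$ for $t\ge0$, we have $2^{-aj}(j+1)^2\le3/a^2$ when $a>0$. In all cases, therefore,
$$2^{-aj}\min\{J,(j+1)^2\}\le3\Gamma.$$
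The ratio $W(t)/t$ increases on $[1,\infty)$. For $\epsilon_j<P_0$ it follows that
$$W(40\hat\kappa_j)\le2^{-aj}W(40\hat\kappa)\le\frac{B^*}{\min\{J,(j+1)^2\}}.$$
So in cycle $B^*$, Line 3 chooses $K\ge20\hat\kappa_j$ for each such $j$.

**Step 2: Show that cycle $B^*$ succeeds unless it is interrupted.** Since $\hat M$ may be smaller than $M$, we apply Theorem 1 to the envelopes
$$\tilde f_i(x):=\inf_{x'\in\mathbb R^n}\{f_i(x')+\hat M\|x-x'\|\}\le f_i(x).$$
If $\|f_i'(x)\|\le\hat M$, the linearization of $f_i$ at $x$ is a minorant of $\tilde f_i$. In that case $\tilde f_i(x)=f_i(x)$ and $f_i'(x)\in\partial\tilde f_i(x)$. This applies at $x_{\rm ini}$, so each $\tilde f_i$ is finite, convex and $\hat M$-Lipschitz. An uninterrupted run of Line 4 is thus also a valid run on the envelopes, and $\tilde f_i=f_i$ at every point it records.

Suppose cycle $B^*$ is completed. We show by downward induction that each $x_j$ becomes an $\epsilon_j$-solution. If $\epsilon_j\ge P_0$, and in particular if $j=J$, this holds because $x_{\rm ini}$ was recorded.

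Now let $\epsilon_j<P_0$, and suppose $x_{j+1}$ is an $\epsilon_{j+1}$-solution when Line 4 starts. Its nearest point $x^\circ\in X^*$ satisfies
$$\|x_{j+1}-x^\circ\|\le(2G\epsilon_j)^{1/d}\le\frac{2\hat\kappa_j\epsilon_j}{\hat M}\le\frac{K\epsilon_j}{10\hat M}.$$
Moreover $\tilde f_0(x^\circ)\le f^*$, and $\tilde f_i(x^\circ)\le0$ for $i\ge1$. By Theorem 1, an $\epsilon_j$-solution of (1) is recorded within the allowed $W(K)$ calls. This completes the induction.

**Step 3: Add up the epochs.** By Step 2, an epoch is interrupted or produces an $\epsilon$-solution within
$$3(1+2+\dots+B^*)\le36\,\Gamma\,W(40\hat\kappa)$$
calls. The estimate $\hat M$ at least doubles between epochs and never exceeds $2M$. Hence the values of $\hat\kappa$ sum to at most $4\kappa$. Using $W(40\hat\kappa)\le\frac{\hat\kappa}{2\kappa}W(80\kappa)$ and adding the $m+1$ initial calls gives the explicit bound.

Finally, $W(80\kappa)=O(\kappa^2+mh\kappa\ln(2\kappa))$. The inequality $\ln t\le t$ at $t=\kappa/(mh)$ gives
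$$mh\ln(2\kappa)\le\kappa+mh\ln(2mh)=\kappa+O(m\ln^2(2m)).\qquad∎$$

## 6 Lower Complexity Bounds

This section shows that both terms of (4) are needed, and so is the factor $\Gamma$ when $d=1$. A deterministic method may choose each call as an arbitrary function of the earlier answers. It must work in every dimension and for every choice of subgradients. The following lemma is proved in the Appendix.

**Lemma 5** *Let $S\ge12$ and $\rho>0$, let $Q\ge0$ be an integer, and let $p$ be sufficiently large in terms of $S$ and $Q$. Consider a deterministic procedure that makes at most $Q$ calls to functions $\psi_1,\dots,\psi_m$ on $\mathbb R^p$ and outputs $\bar\xi$. There are convex $1$-Lipschitz functions $\psi_i$, a choice of their subgradients, and a common zero $\xi^*$ with $\|\xi^*\|\le\rho$, such that*
$$\|\xi-\xi^*\|\le S\max_i\psi_i(\xi)\quad\text{for all }\xi,\qquad\|\bar\xi-\xi^*\|>\frac\rho2\exp\Big(-\frac{12Q}{S\max\{S,m\}}\Big).$$

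**Theorem 3** *There is an absolute constant $c>0$ with the following property. Fix $m\ge1$, $d\ge1$ and $M,G,\epsilon,\Delta>0$ with $\kappa\ge576$ and $\Delta\ge\kappa\epsilon$. Suppose a deterministic method returns an $\epsilon$-solution within $Q$ calls on every instance that satisfies Assumptions 1 and 2 and $P(x_{\rm ini};r_{\rm ini})\le\Delta$. Then*
$$Q\ge c\,(\kappa^2+m\kappa).$$
*If $d=1$ and $\Delta\ge\kappa^2\epsilon$, then*
$$Q\ge c\,(\kappa^2+m\kappa)\ln(\Delta/\epsilon).$$
*Both bounds hold even if the method is given $M$, $G$, $d$, $f^*$ and a strictly feasible point.*

*Proof* Let $S=\kappa/48$, and let $\rho>0$ be chosen below. Use variables $x=(\xi,t)$ and set
$$X=\{\|\xi\|\le\rho\}\times[0,2\rho],\qquad f_0(x)=\frac M2t,\qquad f_i(x)=\frac M2\big(\psi_i(\xi)-t\big).$$
Take $x_{\rm ini}=(0,2\rho)$ and $r_{\rm ini}=-M\rho$. The method then defines a procedure as in Lemma 5, and we use the functions $\psi_i$ given by that lemma. Write $\psi=\max_i\psi_i$.

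Assumption 2 holds, $f^*=0$, and $X^*=\{(\xi^*,0)\}$. Since $\psi(0)\le\rho$, we have $g(x_{\rm ini})\le-M\rho/2$ and $P(x_{\rm ini};r_{\rm ini})=2M\rho$.

For $x\in X$ and $P=P(x;0)$, we have $t\le2P/M$ and $\psi(\xi)\le4P/M$. Therefore $\operatorname{dist}(x,X^*)\le S\psi(\xi)+t\le5SP/M$. The diameter of $X$ is at most $3\rho$, so
$$\operatorname{dist}(x,X^*)^d\le(3\rho)^{d-1}\frac\kappa M\,P.\tag{10}$$
An $\epsilon$-solution satisfies $\|\xi-\xi^*\|\le4S\epsilon/M$. By Lemma 5, the method can return one only if
$$Q>\frac{S\max\{S,m\}}{12}\ln\frac{M\rho}{8S\epsilon}.\tag{11}$$

For the first claim, take $3\rho=(G\epsilon)^{1/d}=\kappa\epsilon/M$. Then (10) is (2), we have $2M\rho\le\Delta$, and the logarithm in (11) equals $\ln2$.

For the second claim, take $\rho=\Delta/(2M)$. Since $d=1$ and $\kappa=MG$, inequality (10) is again (2). The logarithm in (11) is now $\ln(3\Delta/(\kappa\epsilon))\ge\frac12\ln(\Delta/\epsilon)$. ∎

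## 7 Conclusion

For non-smooth convex programs under an error bound with fixed exponent, the deterministic complexity is $\kappa^2+m\kappa$, multiplied by $\ln(\Delta/\epsilon)$ when $d=1$, up to a factor $\ln^2(2m)$ in the second term. One method attains this without knowing the growth parameters, the Lipschitz constant or the optimal value, and without a strictly feasible point. We do not know whether the remaining factor can be removed, or whether storing order $m$ vectors is necessary.

## Appendix

We prove the two lemmas deferred above.

*Proof of Lemma 1* Put $C=4\lambda M^2$ and $y^0=\operatorname{Proj}_X(z)$. We claim that $\ell$ is always a convex combination of linearizations at points of $X$ within distance $\lambda M$ of $y^0$. This is true initially.

If the claim holds in Line 2, then $\|\nabla\ell\|\le M$, so $\|y-y^0\|\le\lambda M$. Each linearization $\ell_{y'}$ in the combination satisfies $\phi(y)-\ell_{y'}(y)\le2M\|y-y'\|\le C$. Thus $\gamma\le C$ and $\theta\le1$, and Line 3 preserves the claim. In particular, $\ell\le\phi$ throughout.

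At termination, the projection inequality gives, for $x\in X$,
$$\langle z-y,y-x\rangle\ge\lambda(\ell(y)-\ell(x))\ge\lambda(\phi(y)-\delta-\phi(x)).$$
This is (5).

To count calls, let $q(\ell)=\min_{x\in X}\{\ell(x)+\|x-z\|^2/(2\lambda)\}$, whose minimizer is the point $y$ in Line 2. Define $q(\phi)$ in the same way and put $\beta=q(\phi)-q(\ell)$. Then $0\le\beta\le\gamma$.

Let $\ell^+$ be the result of Line 3. Strong convexity and the bound $(\ell_y-\ell)(x)\ge\gamma-2M\|x-y\|$ give
$$q(\ell^+)\ge q(\ell)+\theta\gamma+\min_{t\ge0}\Big\{\frac{t^2}{2\lambda}-2\theta Mt\Big\}=q(\ell)+\frac{\gamma^2}{2C}.$$
So each update decreases $\beta$ by at least $\max\{\beta,\delta\}^2/(2C)$.

While $\beta$ stays positive, $1/\beta$ therefore grows by at least $1/(2C)$ per update. After $\lceil2C/\delta\rceil$ updates we have $\beta\le\delta$, and at most $2C/\delta$ further updates are possible. The number of calls is the number of updates plus two, which is at most $3+4C/\delta$. ∎

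*Proof of Lemma 5* Set $q=\sqrt{1-S^{-2}}$ if $m\le S$, and $q=1-3/S$ otherwise. In both cases $3/4\le q<1$. Choose $N>Q$ with $q^{2(N-Q)}\le1/2$, and let $p\ge N+Q+1$.

We will select orthonormal vectors $a_1,\dots,a_N$ while the procedure runs. Define
$$\xi^*=\rho\sqrt{1-q^2}\sum_{j=1}^Nq^ja_j,\qquad\eta_j=\langle a_j,\xi-\xi^*\rangle,\qquad\xi_\perp=\xi-\sum_{j=1}^N\langle a_j,\xi\rangle a_j.$$
Then $\|\xi^*\|\le\rho$ and $\|\xi-\xi^*\|^2=\|\xi_\perp\|^2+\|\eta\|^2$.

Each $a_j$ is chosen orthogonal to all points queried before it is selected. Thus $\xi_\perp$ at a query point depends only on the vectors already selected. Suppose $k\le Q$ vectors have been selected when the procedure stops. We choose the remaining ones orthogonal to $\bar\xi$ as well, which the dimension permits. Then
$$\|\bar\xi-\xi^*\|^2\ge\rho^2q^{2k+2}\big(1-q^{2(N-k)}\big)>\rho^2q^{2k}/4.\tag{12}$$
In both constructions below, the oracle returns the subgradient $0$ where the function vanishes.

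**Case 1: $m\le S$.** Let every $\psi_i$ equal
$$\psi(\xi)=\max_{1\le l\le N}\Big(\|\xi_\perp\|^2+\eta_l^2+(1-q^2)\sum_{j<l}\eta_j^2\Big)^{1/2}.$$
Each term is the norm of a linear contraction of $\xi-\xi^*$. So $\psi$ is convex and $1$-Lipschitz, and it vanishes at $\xi^*$. The term $l=N$ is at least $\|\xi-\xi^*\|/S$.

The oracle returns the gradient of the first maximal term. Select $a_j$ after receiving the $j$th query and before answering it. At that query, $\eta_{l+1}=q\eta_l$ for $j\le l<N$, so all terms with $l\ge j$ are equal. The first maximal term therefore has index at most $j$, and the answer is determined by $a_1,\dots,a_j$.

Here $k\le Q$, so $q^k\ge\exp(-Q/S^2)$. The claim follows from (12).

**Case 2: $m>S$.** Divide the calls into phases of $\lfloor m/2\rfloor$ calls. Let $A_j$ be the set of indices in $\{1,\dots,m\}$ not called during phase $j$, where a phase may be incomplete or empty. Then $|A_j|\ge m/2$. Put $\eta_0=0$ and $b_j=\eta_j-q\eta_{j-1}$, and define
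$$\psi_i(\xi)=\Big(\|\xi_\perp\|^2+\frac14\sum_{j\le N:\ i\in A_j}b_j^2\Big)^{1/2}.$$
We have $(1-q)\|\eta\|\le\|b\|\le2\|\eta\|$. So each $\psi_i$ is convex and $1$-Lipschitz, and it vanishes at $\xi^*$. Averaging over $i$ gives
$$\max_i\psi_i(\xi)^2\ge\|\xi_\perp\|^2+\frac{\|b\|^2}8\ge\frac{\|\xi-\xi^*\|^2}{S^2}.$$

Select $a_j$ when phase $j$ is completed. A point queried in phase $j$ is orthogonal to $a_l$ for all $l\ge j$, so $b_l=0$ there for all $l>j$. The called index is not in $A_j$, so $b_j$ does not occur in the called function. Its value and gradient are thus determined by the $a_l$ and $A_l$ with $l<j$, which are already fixed.

Here $k\le Q/\lfloor m/2\rfloor\le3Q/m$, so $q^k\ge\exp(-4k/S)\ge\exp(-12Q/(mS))$. The claim again follows from (12). ∎
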